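# WHAT DO NEARLY OPTIMAL WORLD MODELS RECOVER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reversible encoding of $d$ binary variables is optimal for tasks of Fourier degree at most $k$ when their predictors also have degree at most $k$. Recent work determines when optimal encodings recover the latent coordinates. We ask what survives when predictors may have degree $k+c$. If $c<k<d-2c-1$, the encoding recovers the coordinates within contexts: a decision tree reads $\mathrm{poly}(c)$ variables, and on each leaf the encoding is a signed coordinate permutation. This description is exact at every state, and its depth does not depend on $d$ or $k$. The range is sharp, since every other pair $(k,c)$ admits an encoding that needs depth $\lfloor d/3\rfloor$. We also prove a sensitivity theorem for cube bijections: breaking at most $b$ edges at each vertex forces such a tree of depth $O(b^7)$. Finally, when $k$ and $d-k$ are large in terms of $c$, the guarantee for one task family transfers to all tasks, and no task gains more than $c+1$ in degree.

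## 1 INTRODUCTION

A world model can store the true facts of a world without storing each in a fixed place. Consider a row of lamps and a camera that faces the row from the north or from the south. A model may record the camera's side and then the lamps from left to right. Every entry of this code is a true fact, but the lamp it describes depends on the side. A predictor reads the side first and then proceeds as usual, so each task needs at most one more order of interaction. The code is far from every fixed coordinate system, yet a preference for low-order predictors barely penalizes it. We ask whether all nearly optimal codes have this form.

Zhang et al. (2025) introduced the objective of minimizing the average Fourier degree of predictors that share a representation. Anonymous (2027) classified the cumulative task families whose exact minimizers are signed coordinate permutations. Their gap bound for this objective applies while no selected family gains any degree. It leaves undescribed the encodings under which tasks of order $k$ need order $k+1$.

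Our main finding is that a small additive loss for one task family forces a small context that fixes all coordinates at once. The number of context variables read at a state is polynomial in the loss alone.

**Contributions.**

❶ **Complete classification of orders and losses.** Loss $c$ at order $k$ forces contexts of size $\mathrm{poly}(c)$ when $c<k<d-2c-1$. One explicit encoding shows that linear size is needed in every other case (Theorem 2).

❷ **Broken edges determine contexts.** The largest number of edges that a bijection breaks at a vertex is polynomially equivalent to its context size (Theorem 1).

❸ **Transfer between task families.** Away from the extreme orders, a bounded loss depends only on the parity of the order. It bounds the loss at every other order up to an additive one (Theorem 3).

## 2 Related Work and Technical Background

**Exact coordinate recovery.** Anonymous (2027) shows that preserving the functions of degree at most $k$ forces a signed coordinate permutation exactly when $k$ is odd and $k\le d-2$. The proof uses invariance of a projection kernel and is related to weak isometries of the cube (De Winter & Korb, 2016). With a positive loss, the encoded task space lies inside a space of larger dimension, and kernel invariance is lost. We use that paper's formula for cumulative kernels and its obstruction maps.

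**Approximate coordinate recovery.** The same paper bounds the distance to a coordinate map in terms of Fourier leakage, using the theorem of Friedgut et al. (2002). Buhai et al. (2026) use a sum-of-squares form of that theorem to recover coordinates from sampled edges. These results find one coordinate system that is correct on most states. No such conclusion holds here. Replacing $x_1$ by $x_1x_2$ has loss at most one at every order and disagrees with every coordinate map on at least half the states.

**Degree and decision trees.** A Boolean function of low degree has a shallow decision tree (Nisan & Szegedy, 1994), and so does one of low sensitivity (Huang, 2019). Applied to an encoding, these theorems give a separate tree for each output. We need one tree for all $d$ outputs, with depth independent of the task order. We borrow Nisan and Szegedy's use of Markov's inequality. We also borrow the method of querying top-degree monomials, due to Nisan and Smolensky (see Buhrman & de Wolf, 2002) and refined by Midrijānis (2004). Our conclusion resembles Cohen's (1960) description of homomorphisms of group algebras by piecewise affine maps.

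**Degrees of permutations.** Over $\mathbb F_2$, Boura & Canteaut (2013) relate the degrees of products of a permutation's outputs to those of its inverse. Borodin & Chizhov (2014) move between Reed–Muller orders by taking products and duals. Lemma 9 adapts these ideas to real degree. We know of no earlier structure theorem for a positive additive loss in Fourier degree.

## 3 Problem Setup

Let $\Omega_d=\{-1,1\}^d$ carry the uniform measure and the Hamming distance $\mathrm{dist}$. Write $\chi_S(x)=\prod_{i\in S}x_i$, and let $\mathcal F_{\le k}$ be the span of the $\chi_S$ with $|S|\le k$. The state $x^A$ is $x$ with the coordinates in $A$ flipped, and $x^i=x^{\{i\}}$. The group of signed coordinate permutations is $\mathcal G_d$.

An encoding is a bijection $T:\Omega_d\to\Omega_d$, and the predictor for a task $f$ is $f\circ T^{-1}$. For $0\le k\le d$, the *height* and *excess* at order $k$ are

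$$h_k(T)=\max_{f\in\mathcal F_{\le k}}\deg(f\circ T^{-1}),\qquad e_k(T)=h_k(T)-k.$$

Counting dimensions gives $e_k(T)\ge0$. For weights $p_k\geq 0$ summing to one, the population objective of Anonymous (2027) under generic continuous task laws is $\mathcal L_p(T)=\sum_kp_kh_k(T)$. Its minimum is $\mathcal L_p^\star=\sum_kp_kk$.

Throughout, $c\ge0$ is an integer, $\bar c=c+1$, and $O(\cdot)$ hides only absolute constants.

## 4 Structure of Nearly Optimal Encodings

### 4.1 Broken Edges and Context Depth

**Definition 1** (Context depth). *The context depth $\tau(T)$ is the least depth of a decision tree that queries coordinates of $x$ and has a map $G_v\in\mathcal G_d$ at each leaf $v$, such that $T(x)=G_v(x)$ whenever $x$ reaches $v$.*

Thus $0\le\tau(T)\le d$, and depth zero means coordinate recovery. An edge of the cube is *broken* if its image is not an edge. Let $b(T)$ be the largest number of broken edges at one vertex.

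**Lemma 1** (Basic properties). *For every encoding $T$ and every function $f$,*

$$b(T)=b(T^{-1})\le\tau(T),\qquad |\deg(f\circ T^{\pm1})-\deg f|\le\tau(T),\qquad \tau(T^{-1})\le\tau(T)^2.$$

Small contexts therefore imply few broken edges and small excess. The next two theorems are the converses.

**Theorem 1** (Sensitivity theorem for encodings). *Every encoding satisfies*

$$b(T)\le\tau(T)\le32\,b(T)\,(b(T)+1)^6.$$

*Proof idea.* Each output has low sensitivity and hence low degree. We query nonlinear monomials until none remain. A long run exhibits many disjoint places where $T$ breaks an edge, and a random combination of these places has many broken edges at one vertex. Appendix A proves Lemma 1 and Theorem 1.

### 4.2 Classification of Orders and Excesses

**Theorem 2** (Complete classification). *Let $0\le k\le d$ and $c\ge0$.*

1. *If $c<k<d-2c-1$, every encoding with $e_k(T)\le c$ satisfies*
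$$\min\{\tau(T),\tau(T^{-1})\}=O(\bar c^{\,24}),\qquad \max\{\tau(T),\tau(T^{-1})\}=O(\bar c^{\,48}).$$
2. *Otherwise there is an encoding $T=T^{-1}$ with $e_k(T)\le c$ and $\tau(T)\ge\lfloor d/3\rfloor$.*

For example, let $d\ge9$. If cubic tasks have predictors of degree at most five, the context depth is bounded by an absolute constant. Degree six allows linear depth.

*Proof sketch.* Suppose first that $k\le d/3$. We encode a Krawtchouk kernel and apply the noise operator with parameter $\rho$. Encoding only rearranges the kernel's values, so the result is $O(\rho^k)$ on a fixed interval ending at $\rho=1$. After division by $\rho^k$, it is a polynomial of degree $c$ plus a geometric tail. Markov's inequality now costs $c^2$ rather than $k^2$.

It follows that each output of $T^{-1}$ has sensitivity $O(\bar c^2)$ and that $b(T)=O(\bar c^2d/k)$. This suffices when $d/k$ is polynomial in $c$. When $d/k$ is larger, a deep tree would yield $c+1$ quadratic outputs and $k-c-1$ linear outputs on disjoint variables of a subcube. Their product has degree $k+c+1$, a contradiction.

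Products and duality reduce the remaining orders to this case, except near $d/2$. There we use positivity of a difference of projection kernels. Appendices B and C give the full proof. □

### 4.3 Population Near-Minimizers

**Corollary 1** (Near-minimizers). *Suppose that every order with $p_k>0$ satisfies $c<k<d-2c-1$, and that $\mathcal L_p(T)<\mathcal L_p^\star+c+1$. Then $\tau(T)=O(\bar c^{\,48})$, and encoding changes the degree of every task by $O(\bar c^{\,24})$. Conversely, every encoding satisfies $\mathcal L_p(T)\le\mathcal L_p^\star+\tau(T)$.*

*Proof.* Excesses are integers, so some order of positive weight has $e_k(T)\le c$. Apply Theorem 2 and Lemma 1. □

## 5 Transfer Between Task Families

Corollary 1 controls tasks of orders that were never selected. Away from the extreme orders, the polynomial loss in this transfer disappears.

**Theorem 3** (Sharp transfer). *For every $c$ there is $k_0(c)$ with the following property. If $k_0(c)\le k\le d-k_0(c)$ and $e_k(T)\le c$, then for all $0\le j\le d$,*

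$$e_j(T)\le\begin{cases}e_k(T),& j\equiv k\pmod 2,\\ e_k(T)+1,&\text{otherwise.}\end{cases}$$

*Moreover, $e_j(T^{-1})\le2\bar c$ for all $j$, $b(T)=O(\bar c^2)$, and both $\tau(T)$ and $\tau(T^{-1})$ are $O(\bar c^5)$.*

Appendix D gives the proof. Exchanging $j$ and $k$ shows that orders of equal parity in this range have equal excess. The added one is necessary. The shear $(x_1,x_1x_2,\dots,x_1x_d)$ of Anonymous (2027) has excess zero at even orders and excess one at odd orders below $d$.

**Lower bound on the exponent.** For a Boolean function $g$, consider the involution

$$T_g(x)=(x_1g(x_2,\dots,x_d),x_2,\dots,x_d).$$

It has excess at most $\deg g$ at every order. Fixing $x_1=1$ in a context tree and making one more query computes $g$. Hence $\tau(T_g)\ge D(g)-1$, where $D$ is decision tree depth. Göös et al. (2018) construct functions with $D(g)\ge\deg(g)^{2-o(1)}$. After adding dummy variables, these show that the best exponent for context depth in Theorem 3 lies between 2 and 5.

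## 6 Conclusion

Within a sharp range of orders, a nearly optimal reversible encoding reads a small context and then stores the true coordinates in an order, and with signs, that depend on the context. Excess, broken edges and context depth are polynomially related in this range. The exponents in Theorem 2 are unlikely to be optimal, and our $k_0(c)$ is doubly exponential in a polynomial of $c$. Improving these bounds and treating larger alphabets remain open.

## A Decision Trees from Mixing Blocks

### A.1 Standard tools and basic properties

For a Boolean function $g$, the sensitivity $s(g)$ is the largest number of neighbors of a state at which $g$ takes the other value. A certificate at $x$ is a set of coordinates whose values in $x$ force the value of $g$. Let $C(g)$ be the largest size of a smallest certificate. We use three facts.

- **Markov's inequality.** If a real polynomial of degree at most $n$ maps an interval of length $\ell$ into an interval of length $h$, its derivative there has absolute value at most $n^2h/\ell$.
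- **Sensitivity bounds.** We have $\deg g\le s(g)^2$ (Huang, 2019) and $C(g)\le2s(g)\deg(g)^2$ (Nisan, 1991; Nisan & Szegedy, 1994).
- **Independent sets.** A loopless digraph with $n$ vertices and out-degrees at most $r$ has an independent set of size at least $n/(2r+1)$. Indeed, every subgraph has a vertex of total degree at most $2r$, so greedy selection works.

*Proof of Lemma 1.* The map $T$ matches its unbroken edges at $x$ with the unbroken edges of $T^{-1}$ at $Tx$, so $b(T)=b(T^{-1})$. Fix a context tree of depth $t=\tau(T)$. An edge in a direction not queried at $x$ stays in the same leaf and is unbroken. Hence $b(T)\le t$.

The leaf indicators $\mathbf 1_v$ have degree at most $t$, and $f\circ T=\sum_v\mathbf 1_v\cdot(f\circ G_v)$. Thus composition with $T$ raises degree by at most $t$. The images of the leaves partition the cube into subcubes of codimension at most $t$, on which $T^{-1}=G_v^{-1}$. The same bound therefore holds for $T^{-1}$, and the two bounds give the second claim.

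To locate an input in this partition, repeatedly choose a part consistent with the answers and query its fixed variables. Every other consistent part conflicts with the chosen part in an unqueried variable. Each round therefore identifies the input's part or reveals one of its fixed variables. At most $t$ rounds of $t$ queries suffice. □

### A.2 Constructing the tree

Let $R$ be a bijection whose outputs $R_a$ have degree at most $\Delta$. Let $Q(x,B)$ be the subcube of states that agree with $x$ outside $B$. Call $B$ a *mixing block at $x$* if $|B|\le\Delta$ and some output has degree at least two on $Q(x,B)$. That output has a nonzero second difference, so it has degree two on some two-dimensional face of $Q(x,B)$. Let $L$ be the largest number of pairwise disjoint mixing blocks at one state.

**Lemma 2** (Blocks bound depth). $\tau(R)\le2\Delta L$.

*Proof.* While some output, restricted by the answers so far, has degree at least two, query the variables $B$ of one of its top-degree monomials. Fixing the other free variables does not change that monomial's coefficient. Hence $B$ is a mixing block at the input. These blocks are disjoint, so the process stops after $t\le\Delta L$ queries.

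Each output is now constant or a signed free variable. By injectivity, each of the $d-t$ free variables appears in an output. At most $t$ of them can appear in more than one output, and we query those. Each remaining free variable appears in exactly one output. The other outputs are constant, and there are as many of them as queried variables. Matching these two sets, with suitable signs, gives an element of $\mathcal G_d$ that agrees with $R$ on the leaf. □

### A.3 Two bounds on the number of blocks

**Lemma 3** (Broken edges bound blocks). *We have $L\le16\,b(R)\Delta^2$, and hence $\tau(R)\le32\,b(R)\Delta^3$.*

*Proof.* Let $B_1,\dots,B_L$ be disjoint mixing blocks at $x$. A two-dimensional face with no broken edge maps onto a four-cycle, whose opposite edges flip the same output. Every output has degree at most one on such a face. Thus $Q(x,B_t)$ contains a broken edge. Write it as the edge from $x^{A_t}$ in direction $i_t$, where $A_t\subseteq B_t$ and $i_t\in B_t$. Choose two outputs that change along it.

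Select each index independently with probability $q$, and form $z$ from $x$ by flipping the selected sets $A_t$. Condition on selecting $t$. Fix one endpoint of its edge and one of its two outputs. After the other selected sets are flipped, this output is a polynomial of degree at most $\Delta$ in their selection indicators. The probability that its value changes is therefore a polynomial in $q$ of degree at most $\Delta$. This polynomial vanishes at zero and maps $[0,1]$ into $[0,1]$. By Markov's inequality it is at most $q\Delta^2$.

Take $q=1/(8\Delta^2)$. With conditional probability at least $1/2$, none of the four values changes, and the edge at $z$ in direction $i_t$ is broken. The directions $i_t$ are distinct, so taking expectations gives $b(R)\ge Lq/2$. □

*Proof of Theorem 1.* Distinct unbroken edges at a vertex flip distinct outputs. Hence $s(T_a)\le b(T)+1$ for every $a$. Apply Lemma 3 with $\Delta=(b(T)+1)^2$. The lower bound is in Lemma 1. □

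**Lemma 4** (Excess bounds blocks). *Suppose that $c<k$ and $\deg(f\circ R)\le k+c$ for all $f\in\mathcal F_{\le k}$. Let $C\ge\Delta$ be an integer with $C(R_a)\le C$ for every $a$. If $d\ge14Ck$, then $L<18C\bar c$.*

*Proof.* Suppose that there are $n=18C\bar c$ disjoint mixing blocks $B_t$ at $x$. For each, choose a two-dimensional face $Q_t\subseteq Q(x,B_t)$ and an output $R_{a_t}$ of degree two on it. Let $W_t$ be the union of smallest certificates for this output at the four points of $Q_t$.

For each $i\in[d]$, choose an output $R_{a'_i}$ that changes between $x$ and $x^i$. Let $W'_i$ be the union of its smallest certificates at these two points, one for each. Then $|W_t|\le4C$ and $|W'_i|\le2C$.

Each $W'_i$ meets at most $2C$ blocks. Hence at least $n/2$ blocks meet at most $4Cd/n$ of the sets $W'_i$. On these blocks, draw an arc $t\to t'$ when $t\ne t'$ and $W_t$ meets $B_{t'}$. Out-degrees are at most $4C$, so there is an independent set $I$ of size $c+1$.

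Discard a coordinate $i$ if, for some $t\in I$, the set $W'_i$ meets $B_t$ or $i\in B_t\cup W_t$. This discards at most

$$\bar c\cdot\frac{4Cd}{n}+5C\bar c\le\frac d4+5Ck$$

coordinates and leaves at least $5Ck$. On those that remain, draw an arc $i\to i'$ when $i'\in W'_i\setminus\{i\}$. Out-degrees are at most $2C$, so there is an independent set $J$ of size $k-c-1$.

Consider the subcube of states $z$ that agree on each $B_t$, $t\in I$, with a point of $Q_t$, are arbitrary on $J$, and equal $x$ elsewhere. By construction, the certificates for each chosen block or coordinate avoid all the other chosen blocks and coordinates. On this subcube, $R_{a_t}$ is therefore a function of degree two of the two free variables in $B_t$. Likewise $R_{a'_i}(z)=\pm z_i$ for $i\in J$.

The product of these $k$ outputs has degree $2(c+1)+(k-c-1)=k+c+1$ on the subcube. Restriction cannot raise degree, so this contradicts the hypothesis. □

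## B Kernel Estimates

### B.1 Krawtchouk polynomials

In dimension $n$, define the normalized level-$m$ kernel by

$$\theta^{(n)}_m(\mathrm{dist}(x,z))=\binom nm^{-1}\sum_{|S|=m}\chi_S(x)\chi_S(z).$$

Write $\theta=\theta_m^{(n)}$ and $\lambda=1-2m/n$. Then $\theta(0)=1$, $\theta(1)=\lambda$, $|\theta|\le1$, and $\theta(n-r)=(-1)^m\theta(r)$. The next lemma uses Sonin's classical monotonicity argument (Szegő, 1975, Chapter 7).

**Lemma 5** (Kernel decay). *Let $n\ge3$ and $1\le m\le n-1$.*

*(a) For $1\le r\le n-1$, we have $|\theta(r)|\le|\lambda|+1/(n-1)$.*

*(b) If $m\le n/3$ and $0\le r\le n/40$, then $\theta$ is positive and decreasing on $\{0,\dots,r\}$, and $|\theta(r')|\le\lambda^{r-1/2}$ for $r\le r'\le n-r$.*

*Proof.* Level $m$ is an eigenspace of the adjacency operator with eigenvalue $n\lambda$. This gives

$$(n-r)\big(\theta(r+1)-\lambda\theta(r)\big)=-r\big(\theta(r-1)-\lambda\theta(r)\big).\tag{1}$$

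The quantity

$$E(r)=\theta(r)^2+\frac{(\theta(r+1)-\lambda\theta(r))^2}{1-\lambda^2}$$

is symmetric in $\theta(r)$ and $\theta(r+1)$. Thus $E(r-1)$ is the same expression with $\theta(r-1)$ in place of $\theta(r+1)$. Equation (1) gives $E(r)\le E(r-1)$ for $1\le r\le n/2$. By reflection,

$$\theta(r')^2\le E(r)\qquad(r\le r'\le n-r).\tag{2}$$

Since $E(1)=\lambda^2+(1-\lambda^2)/(n-1)^2$, part (a) follows.

For (b), we have $\lambda\ge1/3$. We claim that $t_r=\theta(r+1)/\theta(r)$ lies in $[\lambda^2,\lambda]$ for $r\le n/40$. This holds for $t_0=\lambda$. By (1) and induction,

$$0\le\lambda-t_r=\frac r{n-r}\Big(\frac1{t_{r-1}}-\lambda\Big)\le\frac{1-\lambda^3}{39\lambda^2}\le\lambda(1-\lambda),$$

where the last step uses $\lambda^{-3}+\lambda^{-2}+\lambda^{-1}\le39$. The claim gives positivity, monotonicity and $\theta(r)\le\lambda^r$. It also gives $E(r)\le\lambda^{2r}(2-\lambda)\le\lambda^{2r-1}$. Apply (2). □

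### B.2 Rearranged kernels of low degree

This is the main analytic step. We write $\theta_m$ for $\theta_m^{(d)}$.

**Lemma 6** (Rearrangement bound). *Let $d\ge80$, $1\le m\le d/3$ and $\lambda=1-2m/d$. Fix a bijection $R$ and a state $x$. Suppose that $F:\Omega_d\to\mathbb R$ has degree at most $m+c$, that $F(x)=1$, and that $|F(z)|=|\theta_m(\mathrm{dist}(Rx,Rz))|$ for all $z$. Then*

$$\sum_{i=1}^d\big(\lambda-F(x^i)\big)\le2100c^2+18.$$

*Proof.* For a state $z$ at distance $r$ from $x$, put $w_\rho(z)=(\frac{1-\rho}2)^r(\frac{1+\rho}2)^{d-r}$. Define

$$P(\rho)=\sum_zw_\rho(z)F(z)=\sum_{j=0}^{m+c}a_j\rho^j,\qquad a_j=\sum_{|S|=j}\widehat F(S)\chi_S(x).$$

Then $P(1)=1$ and $P'(1)=\frac12\sum_i(1-F(x^i))$. The sum to be bounded equals $2(P'(1)-m)$.

**A bound on an interval.** Let $\exp(-1/20)\le\rho\le1$ and $r_0=\lfloor d/40\rfloor$. Put $\eta(r)=\theta_m(r)$ for $r\le r_0$ and $\eta(r)=0$ otherwise. By Lemma 5(b), $\eta$ is nonnegative and nonincreasing. For $r_0\le r\le d-r_0$, the same lemma gives

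$$|\theta_m(r)|\le\lambda^{d/40-3/2}\le6\exp(-m/20)\le6\rho^m.$$

Consequently $|\theta_m(r)|\le\eta(r)+\eta(d-r)+6\rho^m$ for every $r$.

Let $A=\sum_zw_\rho(z)\eta(\mathrm{dist}(x,z))$. Both factors are nonincreasing in the distance from $x$. Since $R$ is a bijection, the rearrangement inequality gives

$$\sum_zw_\rho(z)\eta(\mathrm{dist}(y,Rz))\le A\qquad\text{for every }y\in\Omega_d.$$

Taking $y=Rx$ and $y=-Rx$ yields $|P(\rho)|\le2A+6\rho^m$.

Because $(1-\rho)/2\le1/40$, the states at distance greater than $d/2$ from $x$ have total weight at most $2^d40^{-d/2}\le\rho^m$. Hence

$$\rho^m=\sum_zw_\rho(z)\theta_m(\mathrm{dist}(x,z))\ge A-7\rho^m.$$

We conclude that $|P(\rho)|\le22\rho^m$ on the interval.

**Removing the lower levels.** Rearranging values and changing signs preserve norms, so $\|F\|_2^2=\binom dm^{-1}$. Cauchy–Schwarz and $m\le d/3$ give

$$|a_{m-t}|^2\le\binom d{m-t}\Big/\binom dm\le2^{-t}\qquad(1\le t\le m).$$

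Write

$$\rho^{-m}P(\rho)=\sum_{j=0}^ca_{m+j}\rho^j+\sum_{t=1}^ma_{m-t}\rho^{-t}.$$

Since $2^{-1/2}\exp(1/20)<3/4$, the second sum has absolute value at most $3$ on the interval. Its derivative at $1$ has absolute value at most $\sum_{t\ge1}t2^{-t/2}<9$.

The first sum is a polynomial of degree at most $c$, bounded by $25$ on an interval of length greater than $1/21$. Markov's inequality bounds its derivative by $1050c^2$. Differentiating at $\rho=1$ gives $|P'(1)-m|\le1050c^2+9$. □

### B.3 Low orders

Duality will introduce a sign that depends on the state, so we allow one here. Call a bijection $R$ *$(k,c)$-bounded with sign* $\sigma:\Omega_d\to\{-1,1\}$ if

$$\deg\big(\sigma\cdot(f\circ R)\big)\le k+c\qquad\text{for all }f\in\mathcal F_{\le k}.$$

Thus $e_k(T)\le c$ says that $T^{-1}$ is $(k,c)$-bounded with sign $1$.

**Lemma 7** (Low orders). *If $d\ge80$, $2\le k\le d/3$, and $R$ is $(k,c)$-bounded with some sign, then $b(R)=O(\bar c^2d/k)$ and $s(R_a)=O(\bar c^2)$ for every $a$.*

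*Proof.* Fix $x$ and $a$. Replacing $\sigma$ by $-\sigma$ if necessary, assume $\sigma(x)=1$. Put $r(z)=\mathrm{dist}(Rx,Rz)$ and

$$F_1(z)=\sigma(z)\theta_k(r(z)),\qquad F_2(z)=\sigma(z)\theta_{k-1}(r(z)),\qquad F_3(z)=R_a(x)R_a(z)F_2(z).$$

All three functions have degree at most $k+c$. Set $\lambda_1=1-2k/d$, $\lambda_2=\lambda_3=1-2(k-1)/d$, and $\delta_{j,i}=\lambda_j-F_j(x^i)$. Lemma 6 gives $\sum_i\delta_{j,i}\le O(\bar c^2)$ for $j=1,2,3$.

At most one direction has $r(x^i)=d$, and its terms are at least $-1$. Discard it. All other terms are nonnegative, by Lemma 5(b) with $r=2$ and the kernel values at distances $1$ and $d-1$. Their total is $O(\bar c^2)$, and they satisfy three further bounds.

- If $2\le r(x^i)\le d-2$, then $\delta_{1,i}\ge\lambda_1-\lambda_1^{3/2}\ge k/(3d)$.
- If $r(x^i)=d-1$, then $F_1(x^i)=-\lambda_1$ or $F_2(x^i)=-\lambda_2$. Hence $\delta_{1,i}+\delta_{2,i}\ge2/3$.
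- If $R_a(x^i)\ne R_a(x)$, then $\delta_{2,i}+\delta_{3,i}=2\lambda_2\ge2/3$.

The first two bound the number of broken edges at $x$. The third bounds the sensitivity of $R_a$ at $x$. □

### B.4 Middle orders

**Lemma 8** (Middle orders). *Suppose that $R$ is $(k,c)$-bounded with sign $1$, and that $|d-1-2j|\le4c$ for both $j=k$ and $j=k+c$. Then $b(R)=O(\bar c^2)$.*

*Proof.* Since $b(R)\le d$, we may assume that $d/\bar c^2$ exceeds a large absolute constant. Put $M=\max_j\binom{d-1}j$. The index $k+c$ is at most $2c$ steps from a maximizing index, and each step changes the binomial coefficient by a factor $1-O(\bar c/d)$. Thus $\binom{d-1}{k+c}\ge M/2$.

Let $\kappa_j(\mathrm{dist}(z,z'))=\sum_{|S|\le j}\chi_S(z)\chi_S(z')$. Lemma 2 of Anonymous (2027) states that

$$\kappa_j(r)=\binom{d-1}j\theta_j^{(d-1)}(r-1)\qquad(1\le r\le d).$$

Indeed, both sides are the coefficient of $t^j$ in $(1+t)^{d-r}(1-t)^{r-1}$. For $j\in\{k,k+c\}$, Lemma 5(a) now gives

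$$|\kappa_j(r)|\le5\bar cM/d\quad(2\le r\le d-1),\qquad \kappa_j(1)=|\kappa_j(d)|=\binom{d-1}{j}.\tag{3}$$

The space $\{f\circ R:f\in\mathcal F_{\le k}\}$ lies in $\mathcal F_{\le k+c}$. The difference of their projection kernels,

$$H(z,z')=\kappa_{k+c}(\mathrm{dist}(z,z'))-\kappa_k(\mathrm{dist}(Rz,Rz')),$$

is therefore positive semidefinite. Its diagonal entries equal $\sum_{j=k+1}^{k+c}\binom dj\le2cM$.

Fix $x$, and let $I$ consist of the directions with $2\le\mathrm{dist}(Rx,Rx^i)\le d-1$. It contains all but at most one of the broken directions. By (3), $H(x,x^i)\ge M/4$ for $i\in I$.

For distinct $i,i'\in I$, equation (3) gives $H(x^i,x^{i'})\le10\bar cM/d$ unless the two images are antipodal. For each $i$, this exception occurs at most once and adds at most $M$. Including the diagonal, $\sum_{i'\in I}H(x^i,x^{i'})\le12\bar cM$. Cauchy–Schwarz for $H$ yields

$$\Big(\frac{|I|M}4\Big)^2\le H(x,x)\sum_{i,i'\in I}H(x^i,x^{i'})\le24\bar c^2M^2|I|.$$

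Hence $|I|\le384\bar c^2$. □

## C Proof of the Classification

### C.1 Changing the order

Write $\chi=\chi_{[d]}$ for the full parity.

**Lemma 9** (Doubling and duality). *Let $R$ be $(k,c)$-bounded with sign $\sigma$.*

*(a) $R$ is $(2k,2c)$-bounded with sign $1$.*

*(b) If $l=d-1-k-c\ge0$, then $R^{-1}$ is $(l,c)$-bounded with sign $\chi\cdot((\chi\sigma)\circ R^{-1})$.*

*Proof.* A character of degree at most $2k$ is a product of two characters of degree at most $k$. Since $\sigma^2=1$, this proves (a).

For (b), recall that $\mathcal F_{\le j}^\perp=\chi\mathcal F_{\le d-1-j}$. If $g\in\mathcal F_{\le l}$, then $\chi g$ is orthogonal to $\sigma\cdot(f\circ R)$ for every $f\in\mathcal F_{\le k}$. Changing variables shows that $(\chi\sigma g)\circ R^{-1}$ lies in $\mathcal F_{\le k}^\perp=\chi\mathcal F_{\le l+c}$. Multiply by $\chi$. □

**Lemma 10** (Depth at low orders). *If $R$ is $(k,c)$-bounded with some sign and $c<k\le d/3$, then $\tau(R)=O(\bar c^{\,24})$.*

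*Proof.* Since $\tau(R)\le d$, assume $d\ge80$. If $k=1$, then $c=0$, and doubling lets us take $k=2$. Lemma 7 and the sensitivity bounds show that all outputs have degree at most $\Delta=O(\bar c^4)$ and certificate complexity at most $C=O(\bar c^{10})$, where we take $C\ge\Delta$.

If $d\ge28Ck$, apply Lemma 9(a) and then Lemma 4 with parameters $(2k,2c)$. This gives $L=O(\bar c^{11})$, and Lemma 2 gives $\tau(R)=O(\bar c^{15})$.

If $d<28Ck$, Lemma 7 gives $b(R)=O(\bar c^{12})$. Lemma 3 then gives $\tau(R)=O(\bar c^{24})$. □

### C.2 The upper bound

*Proof of Theorem 2(1).* Put $R=T^{-1}$, $l=d-1-k-c$ and $m=\min\{k,l\}$. The hypothesis on $k$ says exactly that $m>c$. By duality, some $R'\in\{R,R^{-1}\}$ is $(m,c)$-bounded.

**Case 1: $|k-l|\le3c$.** We have $d-1-2k=l-k+c$ and $d-1-2(k+c)=l-k-c$. Lemma 8 applies to $R$, and Theorem 1 gives $\tau(R)=O(\bar c^{14})$.

**Case 2: $m\le d/3$.** Lemma 10 applies to $R'$.

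**Case 3: $|k-l|>3c$ and $m>d/3$.** Put $m'=d-1-2m-2c=|k-l|-c$. Then $2c<m'<d/3$. Doubling followed by duality shows that the inverse of $R'$ is $(m',2c)$-bounded, so Lemma 10 applies to it.

In every case, $T$ or $T^{-1}$ has context depth $O(\bar c^{24})$. By Lemma 1, the other has context depth $O(\bar c^{48})$. □

### C.3 The obstruction

*Proof of Theorem 2(2).* On each of $\lfloor d/3\rfloor$ disjoint triples, apply the parity-preserving map of Anonymous (2027),

$$(x_1,x_2,x_3)\mapsto(x_1x_2,\;x_2,\;x_2x_3),$$

and fix the remaining coordinates. The resulting map $T$ is an involution with $\chi\circ T=\chi$. Flipping the middle variable of any triple changes three outputs, so $\tau(T)\ge b(T)\ge\lfloor d/3\rfloor$.

Every output has degree at most two, so $e_j(T)\le j$ for all $j$. This settles the case $k\le c$.

Otherwise $l=d-1-k-c\le c$. If $l<0$, then $k+c\ge d$ and $e_k(T)\le c$ holds trivially. If $l\ge0$, then $T$ is $(l,c)$-bounded with sign $1$. By duality, $T^{-1}$ is $(k,c)$-bounded with sign $\chi\cdot(\chi\circ T^{-1})=1$. Hence $e_k(T)\le c$. □

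## D Proof of the Transfer Theorem

*Proof of Theorem 3.* By Theorem 2, there is $N=N(c)$ such that $R=T^{-1}$ has a context tree with at most $N$ leaves whenever $c<k<d-2c-1$ and $e_k(T)\le c$. Set

$$k_0(c)=2N^2+2^N+2c+80,$$

and fix such a tree. Let $J$ be the set of all variables it queries, so $|J|\le N$. Write the leaf maps as $(G_vx)_a=\varepsilon_{v,a}x_{\pi_v(a)}$.

**The degree of an encoded character.** For $S\subseteq[d]$,

$$\chi_S\circ R=\sum_v\varphi_{v,S}\,\chi_{\pi_v(S)\setminus J},\qquad \varphi_{v,S}=\mathbf 1_v\,\chi_{\pi_v(S)\cap J}\prod_{a\in S}\varepsilon_{v,a}.$$

Each $\varphi_{v,S}$ depends only on the variables in $J$. Group the leaves into *$S$-classes* according to the set $\pi_v(S)\setminus J$. The number $|\pi_v(S)\cap J|$ is constant on a class $\mathcal C$, and we call it $n_{\mathcal C}$. Different classes contribute disjoint sets of monomials. Therefore

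$$\deg(\chi_S\circ R)-|S|=\max_{\mathcal C}\Big[\deg\Big(\sum_{v\in\mathcal C}\varphi_{v,S}\Big)-n_{\mathcal C}\Big],\tag{4}$$

where the maximum is over classes with nonzero sum.

**Moving to order $k$.** Fix $S$. We build a set $Z$ of output indices, starting with all the sets $\pi_v^{-1}(J)$. For each pair $v,v'$ in different $S$-classes, choose $i\notin J$ that lies in exactly one of $\pi_v(S)$ and $\pi_{v'}(S)$. Add $\pi_v^{-1}(i)$ and $\pi_{v'}^{-1}(i)$ to $Z$. Then $|Z|\le2N^2$.

The *type* of an index $a\notin Z$ is the vector $(\varepsilon_{v,a})_v$, so there are at most $2^N$ types. Begin with $S\cap Z$ and add one index of each type that occurs an odd number of times in $S\setminus Z$. This set has size at most $k$.

While its size is at most $k-2$, add two unused indices outside $Z$ of equal type. Such a pair exists because more than $2^N$ indices outside $Z$ are unused. The resulting set $S'$ has size $k-1$ or $k$, and $|S'|\equiv|S|\pmod2$.

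The sets $S$ and $S'$ agree on $Z$ and contain each type with the same parity. Hence $\varphi_{v,S'}=\varphi_{v,S}$ and $\pi_v(S')\cap J=\pi_v(S)\cap J$ for every leaf. By the choice of $Z$, leaves in different $S$-classes lie in different $S'$-classes. Each class sum for $S$ is thus a sum of class sums for $S'$ with the same $n_{\mathcal C}$. Equation (4) gives

$$\deg(\chi_S\circ R)-|S|\le\deg(\chi_{S'}\circ R)-|S'|\le e_k(T)+k-|S'|.$$

The right side is $e_k(T)$ if $|S|\equiv k\pmod 2$, and $e_k(T)+1$ otherwise. Maximizing $\deg(\chi_S\circ R)$ over $|S|\le j$ proves both bounds on $e_j(T)$. For the first bound, note that when $j\equiv k\pmod2$, sets of the other parity have size at most $j-1$.

**The inverse and the depth.** We now know that $R$ is $(j,\bar c)$-bounded with sign $1$ for every $j$. Put $\sigma=\chi\cdot(\chi\circ T)$. Duality gives

$$\deg\big(\sigma\cdot(g\circ T)\big)\le\deg g+\bar c$$

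when $\deg g+\bar c\le d-1$, and the inequality is trivial otherwise. Taking $g=1$ shows that $\deg\sigma\le\bar c$. Multiplying by $\sigma$ then gives $e_j(T^{-1})\le2\bar c$ for all $j$.

Finally, Lemma 7 at order $\lfloor d/3\rfloor$ gives $b(T)=b(R)=O(\bar c^2)$. All outputs of $T$ and $R$ have degree at most $2\bar c+1$. Lemma 3 bounds both context depths by $O(\bar c^5)$. □
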